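# Optimal Transport Regularized Rényi Divergences: Limits of Conditional Moment Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birrell and Ebrahimi left open whether their optimal-transport-regularized Rényi divergences fit into distributionally robust optimization (DRO) based on optimal transport (OT) with conditional moment constraints. We show that they do not for any order $\alpha\ge2$, even approximately, and even if the lifting and the cost are tailored to the data. More generally, we consider models with $m$ conditional and $k$ global moment constraints for $n$ samples. At a fixed radius, the least $m$ that permits $k=o(n)$ is $e^{\Theta(\alpha)}$ as $\alpha\to\infty$. When $m=0$ and $\alpha>1$, an exact representation needs between $n-1$ and $n+1$ constraints. We also find the asymptotically optimal enlargement of the radius when $m=0$ and $k=o(n)$; it is attained by an OT-regularized $f$-divergence. The lower bounds come from a Borsuk–Ulam theorem applied to Lagrange multipliers.

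## 1 Introduction

A DRO model evaluates a loss $\mathcal L$ by its worst-case expectation over a set of distributions,
$$h_{\mathcal U}(\mathcal L):=\sup_{Q\in\mathcal U}E_Q[\mathcal L].$$
Two general frameworks allow the adversary both to move and to reweight the samples of an empirical distribution $P_n$. Blanchet, Kuhn, Li and Taşkesen [2] lift the sample space, attach a weight to each point, and constrain the conditional mean of that weight. This recovers Wasserstein, $f$-divergence and Sinkhorn DRO. Birrell and Ebrahimi [1] combine a divergence $D$ with the OT cost $C$ of a cost function $c$:
$$D^c(Q\|P):=\inf_\eta\{D(\eta\|P)+C(\eta,Q)\}.\tag{1}$$
Their $ARMOR_D$ training methods use the sublevel sets of (1).

The frameworks agree when $D$ is an $f$-divergence. Section 1.1 of [1] raises the question of whether [2] can also accommodate Rényi divergences and variance penalties. The nonlinear form of these divergences does not decide the matter. Indeed, a Rényi ball is itself an $f$-divergence ball, so any obstruction must come from the infimal convolution. A negative answer must also exclude every possible lifting.

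**Counting Constraints:** We allow liftings of any size and count only the moment constraints. By this measure, variance penalties and Rényi orders below one cost at most one constraint more than $f$-divergences. Rényi orders above one are far more expensive, although their dual in [1] has only two scalar variables. Thus the equivalence for $f$-divergences does not extend to the whole framework of [1].

Section 2 defines the models and lists the results. Section 3 proves the lower bounds, and Section 4 gives a construction with the same exponential order.

### 1.1 Comparison with Related Work

The expressiveness results in [2] are constructions. Chen and Roth [3] extend the duality theory of that framework. Martingale constraints are studied in [4], and separate transport and reweighting budgets in [5]. Birrell and Shen [6], in a statistical study, describe the frameworks of [1] and [2] as distinct in general. We know of no earlier proof of a separation valid for all liftings, and no earlier lower bound on the number of constraints.

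Several ingredients are classical. Our exchange lemma extends the substitution property of assignment problems [7] using decomposition into elementary vectors [8]. The topological configuration space is that of Alon's necklace splitting theorem [9]. Chornomaz, Moran and Waknine [10] used the Borsuk–Ulam theorem to bound from below the dimension of reductions from classification to convex optimization. Section 4 uses the scaling property behind the LePage series for stable laws [11].

## 2 Transport Models: Definition and Main Results

Throughout, $\mathcal Z$ is a compact metric space and $c:\mathcal Z^2\to[0,\infty]$ is lower semicontinuous and zero on the diagonal. The measure $P_n$ is uniform on $n\ge2$ distinct points $z_i$, and $c_i:=c(z_i,\cdot)$. Losses are bounded Borel functions. For $y\in\mathbb R^n$ write $\langle y\rangle:=\frac1n\sum_iy_i$. Products and powers of vectors are taken coordinatewise.

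Put $\beta:=1-1/\alpha$ and $\gamma:=\alpha(\alpha-1)$. In the normalization of [1],
$$R_\alpha(P_n\|\eta)=R(w):=\gamma^{-1}\log\langle w^{1-\alpha}\rangle,\qquad w_i=n\,\eta(\{z_i\}).$$
Let $R^c(Q)$ denote (1) with $D(\eta\|P_n)=R_\alpha(P_n\|\eta)$. For $\epsilon>0$ define
$$\mathcal B_\epsilon:=\{Q:R^c(Q)\le\epsilon\},\qquad h_\epsilon:=h_{\mathcal B_\epsilon}.$$
We take $\alpha>1$ unless stated otherwise.

**Definition 2.1.** A *transport model of type $(m,k)$* consists of:

1. Standard Borel spaces $\mathcal S$ of sources and $\mathcal A$ of actions, and a Borel set $\Gamma\subset\mathcal S\times\mathcal A$.
2. A probability measure $\nu$ on $\mathcal S$ and a sub-$\sigma$-algebra $\mathcal G$ of the Borel sets of $\mathcal S$.
3. Borel maps on $\Gamma$: a location $\zeta\in\mathcal Z$, a weight $W\ge0$, and moments $M\in\mathbb R^m$ and $g\in\mathbb R^k$.
4. A convex set $K\subset\mathbb R^k$.

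A *plan* is a probability measure $\pi$ on $\Gamma$ with first marginal $\nu$ such that $W,M,g$ are integrable and $E_\pi[M\mid\mathcal G]=0$. It is *feasible* if $E_\pi[g]\in K$. Its *output* is the measure given by $Q_\pi[\mathcal L]:=E_\pi[W\mathcal L(\zeta)]$. We require that feasible plans exist and that their outputs have mass one. We identify the model with the set $\mathcal U$ of these outputs.

Every ingredient may depend on the samples, $c$, $\alpha$ and $\epsilon$.

The coupling form of [2], with conditioning on the nominal point and objective $W\mathcal L(\zeta)$, has type $(1,1)$: take $M=W-1$ and let $g$ be the lifted cost. Here $\mathcal G$ is unrestricted, so one conditional constraint can encode infinitely many scalar ones. If $\mathcal G$ is generated by $j$ atoms, the model also has type $(0,j+1)$. Martingale OT in $\mathbb R^d$ has type $(d,1)$.

We measure error by
$$\operatorname{dist}(\mathcal U,\mathcal B_\epsilon):=\sup_{0\le\mathcal L\le1}|h_{\mathcal U}(\mathcal L)-h_\epsilon(\mathcal L)|,$$
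and say that $\mathcal U$ *represents* $\mathcal B_\epsilon$ if this is zero.

**Definition 2.2.** The samples are *$\kappa$-separated* if the sets $\{c_i\le\kappa\}$ are pairwise disjoint and each $c_i$ takes every value in $[0,\kappa]$.

For $c=\lambda\|z-\tilde z\|^p$ on a convex domain, every set of distinct samples is $\kappa$-separated once $\lambda$ is large. The same holds for the soft-constraint cost used in the experiments of [1], provided the perturbation boxes are disjoint.

### 2.1 Summary of Results

The lower bounds hold for all sufficiently separated samples. The upper bounds need no separation.

1. If $m+1\le\alpha$, or if $\epsilon\ge1/\alpha$ and $m+1\le(e-1)^{\alpha-1}$, then a fixed accuracy requires $k=\Omega(n)$ (Theorem 3.5).
2. Type $(\lceil2^{43\alpha}\rceil,3)$ always suffices (Theorem 4.1).
3. For $m=0$, the least $k$ in a representation lies in $[n-1,n+1]$ (Theorem 3.7).
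4. For $m=0$ and $2\le k=o(n)$, the least $\epsilon'$ permitting $\mathcal B_\epsilon\subset\mathcal U\subset\mathcal B_{\epsilon'}$ tends to $\epsilon+\Delta$, for an explicit $\Delta>0$ (Theorem 3.8).
5. Type $(0,3)$ suffices for $0<\alpha<1$ and for variance-penalized $f$-divergences (Theorem A.1).

Informally, lowering the loss near one sample makes the Rényi adversary withdraw weight from all the others. At fixed global multipliers, a transport model ties together at most $m+1$ moves at a time. If $k$ is small, there are large groups of samples that its multipliers cannot tell apart.

## 3 Lower Bounds: Rigorous Statements and Proofs

### 3.1 A Splitting Inequality for Transport Models

Fix a model $\mathcal U$ of type $(m,k)$ and put $r:=m+1$. Let $p$ be prime and let $q\ge1$ be an integer with $qr\le p$. For $j\in\mathbb Z_p$ define the window $I_j:=\{j,\dots,j+q-1\}\subset\mathbb Z_p$.

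**Lemma 3.1 (Exchange).** Let $\pi^0,\pi^1$ be plans and let $(\mathcal Z_l)_{l\in\mathbb Z_p}$ be a Borel partition of $\mathcal Z$. There are plans $\pi_j$, $j\in\mathbb Z_p$, such that
$$\sum_j\pi_j=(p-qr)\pi^0+qr\,\pi^1,\qquad Q_{\pi_j}\le Q_{\pi^1}\ \text{ on }\bigcup_{l\in I_j}\mathcal Z_l.$$

*Proof.* Suppose $y_l\in\mathbb R^m$ sum to zero. We first find $\theta\in[0,1]^{p\times p}$ with
$$\sum_j\theta_{jl}=qr,\qquad\sum_l\theta_{jl}y_l=0,\qquad\theta_{jl}=1\ \text{ for }l\in I_j.\tag{2}$$
An extreme ray of the cone $\{v\ge0:\sum_lv_ly_l=0\}$ has at most $r$ nonzero coordinates. Write the all-ones vector as a finite sum $\sum_ev^e$ of vectors on such rays. At most $qr$ windows meet the support of $v^e$. Choose a set $J_e$ of exactly $qr$ indices that includes the indices of these windows. Then $\theta_{jl}:=\sum_{e:\,j\in J_e}v^e_l$ satisfies (2).

The solution sets of (2) are nonempty and compact, with closed graph in $y$. The Kuratowski–Ryll-Nardzewski theorem therefore gives a Borel selection $\theta(y)$.

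Glue the plans along their first marginal, obtaining $(s,a^0,a^1)$. Define $\ell$ by $\zeta(s,a^0)\in\mathcal Z_\ell$, and put
$$Y_l:=E\big[(M(s,a^1)-M(s,a^0))1_{\ell=l}\mid\mathcal G\big].$$
These vectors sum to zero almost surely. Let $\pi_j$ be the law obtained by choosing $a^1$ with probability $\theta_{j\ell}(Y)$ and $a^0$ otherwise.

Since $\pi_j\le\pi^0+\pi^1$ and $E_{\pi_j}[M\mid\mathcal G]=\sum_l\theta_{jl}(Y)Y_l=0$, each $\pi_j$ is a plan. The first condition in (2) gives the sum of the plans. The last shows that $\pi_j$ never chooses $a^0$ when $\ell\in I_j$, which gives the bound on its output. ∎

We use the following Borsuk–Ulam theorem [12, Section 6.3]. *If $p$ is prime and $\mathcal E$ is the join of $(p-1)d+1$ copies of $\mathbb Z_p$, with the diagonal action, then every continuous map $\mathcal E\to\mathbb R^d$ is constant on some orbit.*

**Theorem 3.2 (Splitting).** Let the following be given:

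1. A loss $\mathcal L$ and losses $u_1,\dots,u_n\ge0$ for which the sets $\{u_i>0\}$ are disjoint. Write $u_\sigma:=\sum_i\sigma_iu_i$.
2. A continuous $b:[0,1]\to\mathbb R$ with $b(0)=0$.

Put $N:=(p-1)(k+1)$. Then there are $\tau,\sigma^j\in[0,1]^n$, $j\in\mathbb Z_p$, such that $\tau_i=1$ for all but at most $N$ indices, $\langle b(\sigma^j)\rangle=\frac qp\langle b(\tau)\rangle$ for every $j$, and
$$\sum_jh_{\mathcal U}(\mathcal L-ru_{\sigma^j})\ge(p-qr)h_{\mathcal U}(\mathcal L)+qr\,h_{\mathcal U}(\mathcal L-u_\tau).\tag{3}$$

*Proof.* **Step 1: Colorings.** Take $d=k+1$. A point $e\in\mathcal E$ describes a division of $[0,n]$ into $N+1$ consecutive intervals, possibly degenerate, with colors in $\mathbb Z_p$. If color $l$ occupies length $a$ in $[i-1,i]$, set $\chi_i^l(e):=(2a-1)_+$. The vectors $\chi^l$ are continuous in $e$ and have disjoint supports. Define
$$\tau:=\sum_l\chi^l,\qquad\sigma^j:=\sum_{l\in I_j}\chi^l,\qquad\mathcal L_e:=\mathcal L-ru_{\sigma^0(e)}.$$
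Then $\tau_i=1$ unless $(i-1,i)$ contains a cut. Letting $j$ act by subtraction from the colors, we have $\sigma^j(e)=\sigma^0(j\cdot e)$. Denote the right side of (3) by $T(e)$.

**Step 2: Finitely many plans.** Fix $\delta>0$ and $e$. Choose nearly optimal feasible plans $\pi^0$ for $\mathcal L$ and $\pi^1$ for $\mathcal L-u_\tau$. Apply Lemma 3.1 with a partition in which $\{u_i>0\}\subset\mathcal Z_l$ whenever $\chi_i^l>0$. This gives
$$\sum_jQ_{\pi_j}[u_{\sigma^j}]\le\sum_jQ_{\pi^1}[u_{\sigma^j}]=q\,Q_{\pi^1}[u_\tau].$$
Consequently
$$\sum_jQ_{\pi_j}[\mathcal L_{j\cdot e}]>T(e)-\delta,\qquad\bar y:=\frac1p\sum_jE_{\pi_j}[g]\in K,\tag{4}$$
where the second assertion uses convexity of $K$.

By continuity, the same plans satisfy (4) near $e$. By compactness, finitely many tuples of plans serve all of $\mathcal E$. Let $\Pi$ be the convex hull of these plans and let $K_0\subset K$ be the convex hull of the corresponding vectors $\bar y$.

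**Step 3: Continuous multipliers.** For $\lambda>0$ put
$$V_\lambda(e):=\max_{\pi\in\Pi,\ y\in K_0}\Big\{Q_\pi[\mathcal L_e]-\frac\lambda2\|E_\pi[g]-y\|^2\Big\}.$$
As $\lambda\to\infty$, this decreases to the maximum of $Q_\pi[\mathcal L_e]$ over $\pi\in\Pi$ with $E_\pi[g]\in K_0$. Such plans are feasible. Hence the open sets $\{e:V_\lambda(e)<h_{\mathcal U}(\mathcal L_e)+\delta\}$ increase to $\mathcal E$, and we may fix $\lambda$ for which this set is all of $\mathcal E$.

By strict convexity of the squared norm, all maximizers have the same residual $\xi(e):=E_\pi[g]-y$. Uniqueness and compactness make $\xi$ continuous. First-order optimality gives
$$Q_\pi[\mathcal L_e]-\lambda\,\xi(e)\cdot(E_\pi[g]-y)\le V_\lambda(e)\qquad(\pi\in\Pi,\ y\in K_0).\tag{5}$$

**Step 4: Coincidence.** The map $(\xi,\langle b(\chi^0)\rangle):\mathcal E\to\mathbb R^{k+1}$ is constant on the orbit of some $e$. Its last coordinate gives the assertion about $b$. Choose a tuple satisfying (4) at $e$. Apply (5) at $j\cdot e$ to $(\pi_j,\bar y)$ and sum over $j$. The multiplier terms cancel, leaving
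$$\sum_jh_{\mathcal U}(\mathcal L_{j\cdot e})>T(e)-(p+1)\delta.$$
Let $\delta\to0$ along a convergent subsequence of these points $e$. ∎

### 3.2 Test Losses for the Rényi Neighborhood

A *decomposition* of a probability measure $Q$ is an identity
$$Q=Q_0+\frac1n\sum_iw_iQ_i,$$
where $w\ge0$, $Q_0$ is a nonnegative measure, and $Q_1,\dots,Q_n$ are probability measures. Its *cost* is $t:=\frac1n\sum_iw_iE_{Q_i}[c_i]$.

**Lemma 3.3.** For $\alpha\in(0,1)\cup(1,\infty)$, $R^c(Q)$ is the minimum of $R(w)+t$ over decompositions of $Q$. If it is finite, every minimizer has $t\le1/\alpha$.

*Proof.* The function $R$ is nonincreasing in each coordinate. Taking $\eta=Q_0+\frac1n\sum_iw_i\delta_{z_i}$ in (1) therefore gives $R^c(Q)\le R(w)+t$. Conversely, compactness and lower semicontinuity provide an optimal $\eta$ and an optimal coupling. Let $Q_i$ be the conditional law of the destination given the origin $z_i$, and put all other mass in $Q_0$. This decomposition has $R(w)+t\le R^c(Q)$.

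For $0<\theta<1$ we may replace $(w,t)$ by $(\theta w,\theta t)$ and enlarge $Q_0$. The objective changes by $-\alpha^{-1}\log\theta-(1-\theta)t$. If $t>1/\alpha$, this is negative for $\theta$ near one. ∎

For $x\ge0$ put $|x|:=\langle x^\beta\rangle^{1/\beta}$. Hölder's inequality applied to $x^\beta=(wx)^\beta w^{-\beta}$ gives
$$\langle wx\rangle\ge e^{-\alpha R(w)}|x|.\tag{6}$$
Equality holds for $x\propto w^{-\alpha}$ if $w>0$, and otherwise for $x$ supported on the zeros of $w$.

Suppose the samples are $\kappa$-separated and $0<d<\kappa$. For $x\in[d,\kappa]^n$ define
$$\psi_i:=\min\Big\{1,\frac{(\kappa-c_i)_+}{\kappa-d}\Big\},\qquad\mathcal L_x:=\sum_i(\min\{c_i,d\}-x_i)\psi_i.$$
This loss has a well of depth $x_i$ at $z_i$. It takes values in $[-\kappa,0]$, is affine and nonincreasing in $x$, and is continuous whenever the $c_i$ are. A scalar subscript will denote a constant vector.

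**Lemma 3.4.** For every radius $\epsilon>0$,
$$h_\epsilon(\mathcal L_x)\le\epsilon-\frac{1+\log(\alpha|x|)}\alpha.\tag{7}$$
If $w\in(0,1]^n$, $0\le t\le d\langle w\rangle$ and $R(w)+t\le\epsilon$, then
$$h_\epsilon(\mathcal L_x)\ge t-\langle wx\rangle.\tag{8}$$

*Proof.* We have $\mathcal L_x\le c_i-x_i$ everywhere. Indeed, equality holds where $c_i\le d$. Where $d\le c_i\le\kappa$, both sides are affine in $c_i$ and the inequality holds at the endpoints. Elsewhere the right side is positive.

Any decomposition thus satisfies $E_Q[\mathcal L_x]\le t-\langle wx\rangle$. Combining this with (6), Lemma 3.3 and $y\ge\alpha^{-1}(1+\log(\alpha y))$ gives (7).

For (8), take $Q_i$ to be a point mass where $c_i=t/\langle w\rangle$. Put the remaining mass at a point where $c_1=\kappa$, at which the loss is zero. ∎

### 3.3 Linearly Many Constraints Are Necessary

**Theorem 3.5.** Put $r=m+1$ and $X=e^{\min\{1,\alpha\epsilon\}}$. Assume that:

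1. The samples are $re^{\alpha\epsilon}$-separated.
2. The parameters satisfy
$$(1+r(X-1))^\beta>1+\beta r\log X.\tag{9}$$

Then there is $\delta=\delta(\alpha,\epsilon,m)>0$ such that every model of type $(m,k)$ with $k+1\le\delta n$ satisfies
$$\operatorname{dist}(\mathcal U,\mathcal B_\epsilon)\ge\delta.$$
Condition (9) holds whenever $r\le\alpha$. If $\epsilon\ge1/\alpha$, it also holds whenever $r\le(e-1)^{\alpha-1}$.

**Remark 3.6.** Taking $m=k=1$ and $n$ large answers the Rényi question of [1] negatively for every $\alpha\ge2$ and every $\epsilon>0$. The error bound does not depend on $n$ or on the geometry of the samples.

*Proof.* Set $\kappa=re^{\alpha\epsilon}$ and $d=e^{\alpha\epsilon}/(\alpha X)$. Apply Theorem 3.2 with $q=1$, a prime $p\ge r$, and
$$\mathcal L=\mathcal L_d,\qquad u_i=(X-1)d\,\psi_i,\qquad b(s)=(1+r(X-1)s)^\beta-1.$$
All the depths that occur lie in $[d,\kappa]$.

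Use (8) with $w\equiv1/(\alpha d)$ and $t=\alpha^{-1}\log X$, and then with $w\equiv e^{-\alpha\epsilon}$ and $t=0$. This gives
$$h_\epsilon(\mathcal L)\ge\frac{\log X-1}\alpha,\qquad h_\epsilon(\mathcal L-u_\tau)\ge h_\epsilon(\mathcal L_{Xd})\ge-\frac1\alpha.$$
By (7),
$$h_\epsilon(\mathcal L-ru_{\sigma^j})\le\frac{\log X-1}\alpha-\frac{\log(1+\langle b(\tau)\rangle/p)}{\alpha-1}.$$
On each of these losses, $h_{\mathcal U}$ and $h_\epsilon$ differ by at most $\kappa\operatorname{dist}(\mathcal U,\mathcal B_\epsilon)$. Also $\langle b(\tau)\rangle\ge b(1)(1-N/n)$. For $N\le n$, inequality (3) therefore yields
$$2\kappa(\alpha-1)\operatorname{dist}(\mathcal U,\mathcal B_\epsilon)\ge\log\Big(1+\frac{b(1)}p\Big(1-\frac Nn\Big)\Big)-\frac{\beta r\log X}p.$$
By (9), we can fix $p$ so large that the right side is positive at $N/n=0$. It remains bounded away from zero when $(k+1)/n$ is small. This proves the first assertion.

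If $r\le\alpha$, then $(1+a)^\alpha>1+ra$ for $a>0$. Integrating $(1+ra)^{-1/\alpha}>(1+a)^{-1}$ over $(0,X-1)$ gives (9). If $X=e$ and $\alpha<r\le(e-1)^{\alpha-1}$, then
$$(1+r(e-1))^\beta>(r(e-1))^\beta\ge r>1+\beta r.\qquad∎$$

**Theorem 3.7.** For every $\alpha>1$, the set $\mathcal B_\epsilon$ is a model of type $(0,n+1)$. If the samples are $e^{\alpha\epsilon}$-separated, every representation of type $(0,k)$ has $k\ge n-1$.

*Proof.* For the upper bound use a single source, $W=1$, and actions $(i,z)\in\{0,\dots,n\}\times\mathcal Z$ with $c_i(z)<\infty$, where $c_0:=0$. Take
$$\zeta=z,\qquad g=(n1_{i=1},\dots,n1_{i=n},c_i(z)),\qquad K=\{(w,t):w>0,\ R(w)+t\le\epsilon\}.$$
The set $K$ is convex because sums of log-convex functions are log-convex. Lemma 3.3 identifies the model with $\mathcal B_\epsilon$.

For the lower bound, use the losses of the preceding proof with $r=1$, $p=2$ and $X=e^{\min\{1/2,\alpha\epsilon\}}$. For $x\in[d,Xd]^n$ set
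$$w=\frac{x^{-1/\alpha}}{\alpha\langle x^\beta\rangle},\qquad t=\frac1\alpha\log\frac{Xd}{|x|}.$$
Then $\langle wx\rangle=1/\alpha$, and equality in (6) gives $R(w)+t=\epsilon$. Moreover $1/(\alpha Xd)\le w_i\le1$. Since $X\log X\le1$, we have $0\le t\le d\langle w\rangle$. Thus (8) shows that (7) is an equality on this cube.

With $y=\langle b(\tau)\rangle$, inequality (3) now reads $2\log(1+y/2)\le\log(1+y)$. This forces $y=0$ and hence $\tau=0$. Therefore $n\le N=k+1$. ∎

### 3.4 The Optimal Enlargement of the Radius

For $0<t\le1/\alpha$ define
$$\theta(t):=\min\{1,\alpha^{1/(\alpha-1)}e^{-\alpha t}\},\qquad v(t):=\theta(t)^{1-\alpha}e^{-\gamma t}=\max\{e^{-\gamma t},1/\alpha\},$$
$$B(t):=\frac{t\,\theta(t)}{1-v(t)}.$$
Let $\theta,v,B$ be their values at $t_*:=\min\{\epsilon,1/\alpha\}$, and put
$$\Delta:=B-\frac{1+\log(\gamma B)}\gamma.$$
Let $\mathcal U_*$ consist of all $Q$ that have a decomposition with
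$$Be^{-\gamma\epsilon}\langle w^{1-\alpha}\rangle+t\le B.\tag{10}$$
This is an OT-regularized $f$-divergence neighborhood for $f(w)=Be^{-\gamma\epsilon}(w^{1-\alpha}-1)$, in the convention that prices singular mass at $f'(\infty)=0$. It has type $(0,2)$ by Theorem A.1.

**Theorem 3.8.** We have $\Delta>0$ and $\mathcal B_\epsilon\subset\mathcal U_*\subset\mathcal B_{\epsilon+\Delta}$. Conversely, let the samples be $e^{\alpha\epsilon}$-separated. If a model of type $(0,k)$ satisfies $\mathcal B_\epsilon\subset\mathcal U\subset\mathcal B_{\epsilon'}$, then
$$\epsilon'\ge\epsilon+\Delta-C_{\alpha,\epsilon}\Big(\frac{k+1}n\Big)^{2/3}.$$

**Remark 3.9.** Asymptotically, $o(n)$ constraints do no better than two. For $\alpha=2$ and $\epsilon\ge1/2$, we get $\Delta=2/e-\log2$. For $\epsilon=\gamma^{-1}\log\alpha$, we get $\Delta/\epsilon\to1$ as $\alpha\to\infty$. Imposing $R(w)\le\epsilon$ and $t\le\epsilon$ separately always achieves $\epsilon'=2\epsilon$, so the worst-case enlargement factor is exactly two.

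*Proof.* Below $t=\gamma^{-1}\log\alpha$ we have $B(t)=t/(1-e^{-\gamma t})$. Above it, $B(t)$ is a positive multiple of $te^{-\alpha t}$. Hence $B(t)$ is continuous and strictly increasing, with $B(0+)=1/\gamma$. In particular $\Delta>0$. On these two ranges, $\gamma B(t)v(t)$ equals $\gamma t/(e^{\gamma t}-1)$ and $\alpha t\theta(t)$ respectively. Both are at most one, so
$$1/\alpha\le v\le s_*:=1/(\gamma B)<1.\tag{11}$$

*Inclusions.* By Lemma 3.3, each $Q\in\mathcal B_\epsilon$ has a decomposition with $t\le t_*$ and $e^{-\gamma\epsilon}\langle w^{1-\alpha}\rangle\le e^{-\gamma t}$. If $t=0$, it satisfies (10). Otherwise scale $(w,t)$ by $\theta(t)$. The left side of (10) is then at most $Bv(t)+B(t)(1-v(t))\le B$.

If (10) holds and $s=e^{-\gamma\epsilon}\langle w^{1-\alpha}\rangle$, then
$$R(w)+t\le\epsilon+\gamma^{-1}\log s+B(1-s)\le\epsilon+\Delta.$$

*Lower bound.* Put $\kappa=e^{\alpha\epsilon}$, $x_0=(\alpha-1)Be^{\alpha\epsilon}$ and $d=x_0v^{1/\beta}$. By (11), $d<x_0\le\kappa$. The constant weight $w=e^{\alpha(t_*-\epsilon)}$ has $R(w)=\epsilon-t_*$ and
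$$wd=\frac{(\alpha-1)v}{1-v}\,t_*\ge t_*.$$
Since either $\theta=1$ or $\alpha v=1$, we also have $t_*-wd=B(1-\alpha v)$. Apply (8) to $(w,t_*)$ and to $(e^{-\alpha\epsilon},0)$ to obtain
$$h_\epsilon(\mathcal L_d)\ge B(1-\alpha v),\qquad h_\epsilon(\mathcal L_{x_0})\ge B(1-\alpha).$$

Now use Theorem 3.2 with $r=1$ and
$$\mathcal L=\mathcal L_d,\qquad u_i=(x_0-d)\psi_i,\qquad b(a)=\Big(\frac{d+a(x_0-d)}{x_0}\Big)^\beta-v.$$
Write $s=v+(1-v)q/p$. Because $h_{\mathcal U}\ge h_\epsilon$, the right side of (3) is at least $pB(1-\alpha s)$. Each loss on the left has depths satisfying $\langle x^\beta\rangle\ge x_0^\beta s(1-N/n)$. Bounding these terms by (7) at radius $\epsilon'$ gives, for $N<n$,
$$\epsilon'-\epsilon\ge F(s)+\frac{\log(1-N/n)}{\alpha-1},\qquad F(s):=B(1-\alpha s)+\frac{\log s}{\alpha-1}+\frac{1+\log(\gamma B)}\alpha.$$
Direct substitution shows $F(s_*)=\Delta$ and $F'(s_*)=0$.

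Let $y=(n/(k+1))^{1/3}$. We may assume $y\ge2$ by enlarging $C_{\alpha,\epsilon}$. Choose a prime $p\in[y,2y]$, so that $N/n\le2y^{-2}\le1/2$. By (11), some $q\in\{1,\dots,p\}$ gives $|s-s_*|\le1/p$. Both error terms are then $O(y^{-2})$. ∎

## 4 A Representation with Exponentially Many Conditional Moments

Theorem 3.5 requires an upper limit on $m$. We now show that a limit exponential in $\alpha$ is necessary.

**Theorem 4.1.** Let $\alpha>1$ and $m=\lceil2^{43\alpha}\rceil$. For every $\epsilon>0$ and every set of samples, there is a model of type $(m,3)$ with
$$\{Q:R^c(Q)<\epsilon\}\subset\mathcal U\subset\mathcal B_\epsilon.$$
In particular, $\mathcal U$ represents $\mathcal B_\epsilon$.

*Proof.* **Step 1: A deletion problem.** For $j=1,\dots,m$, let $T_{j,1}<T_{j,2}<\cdots$ be the arrival times of independent unit-rate Poisson processes. Put
$$\xi_{j,l}:=T_{j,l}^{-1/\beta},\qquad\Sigma_l:=\sum_j\xi_{j,l}.$$
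Give each point an independent uniform mark $i(j,l)\in\{1,\dots,n\}$. Let $H:=2^{11/\beta}$, and let $\rho$ be independent of everything else, with $\log(\rho/\rho_0)$ uniform on $[0,\log H]$. The constant $\rho_0$ is chosen in Step 2. Denote all this randomness by $\omega$.

A *rule* consists of functions $\theta_{j,l}(\omega)\in[0,1]$ and $J(\omega)\ge0$ with $\sum_l\theta_{j,l}=J$ for every $j$. It deletes the fraction $\theta_{j,l}$ of point $(j,l)$. Its *price* is $E[J]$ and its *weights* are
$$w_i:=nE\Big[\sum_{j,l}\rho\,\xi_{j,l}(1-\theta_{j,l})1_{i(j,l)=i}\Big].$$
Let $\mathcal C$ be the convex set of finite pairs $(w,E[J])$. We claim that, for $x\ge0$,
$$\inf_{(w,a)\in\mathcal C}\{\langle wx\rangle+a\}=\varphi(|x|),\qquad\varphi(\mu):=E\sum_l\min\{\rho\mu\Sigma_l,1\}.\tag{12}$$
Note that $\varphi(\mu)\le mE\int_0^\infty\min\{\rho\mu t^{-1/\beta},1\}\,dt=O(\mu^\beta)$.

Suppose first that $x>0$. For given $J$, the best rule deletes the largest values $\xi_{j,l}x_{i(j,l)}$ in each process, the last one fractionally. Let $\widetilde\Sigma_l$ be the sum over processes of the $l$-th largest value. This sequence decreases, so optimizing over $J$ gives $\sum_l\min\{\rho\widetilde\Sigma_l,1\}$.

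For each $j$, the values form a Poisson process with expected number $\langle x^\beta\rangle t^{-\beta}$ of points above $t$. Hence $(\widetilde\Sigma_l)$ has the law of $(|x|\Sigma_l)$. This proves (12) for $x>0$, and decreasing limits give the general case.

Define $\varphi_*(u):=\sup_{\mu\ge0}\{\varphi(\mu)-u\mu\}$. Two facts follow.

(a) Every $(w,a)\in\mathcal C$ satisfies $a\ge\varphi_*(e^{-\alpha R(w)})$.

(b) If $w>0$ and $a>\varphi_*(e^{-\alpha R(w)})$, then some element of $\mathcal C$ is coordinatewise at most $(w,a)$.

For (a), use (12) along a ray of equality in (6). If (b) failed, separation from $\mathcal C+\mathbb R_+^{n+1}$ would give a nonzero $(x,\lambda)\ge0$ with
$$\langle wx\rangle+\lambda a\le\inf_{(w',a')\in\mathcal C}\{\langle w'x\rangle+\lambda a'\}.$$
If $\lambda>0$, normalize it to one; this contradicts (6) and (12). If $\lambda=0$, the right side is at most $\inf_{\mu>0}\varphi(\mu|x|)/\mu=0$, while the left side is positive.

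**Step 2: Concavity.** First take $\rho_0=1$. Each $\Sigma_l$ has a positive density on $(0,\infty)$, so
$$\varphi'(\mu)=\sum_lE[\rho\Sigma_l1_{\rho\mu\Sigma_l\le1}]$$
is positive, continuous and strictly decreasing. Put $G(\mu):=\sum_lE[\mu\Sigma_l1_{\mu\Sigma_l\le1}]$. Then $\mu\varphi'(\mu)=E[G(\rho\mu)]$, and therefore
$$\frac{d(\mu\varphi'(\mu))}{d\log\mu}=\frac{G(H\mu)-G(\mu)}{\log H}.$$
By Lemma A.2, this is nonpositive on an interval whose endpoints have ratio at least four. On that interval $\varphi'$ falls by a factor of at least $4>e$.

Changing $\rho_0$ rescales the interval and multiplies its image under $\varphi'$ by $\rho_0$. Choose $\rho_0$ so that this image contains $[e^{-\alpha\epsilon},e^{1-\alpha\epsilon}]$ in its interior. There $\varphi_*'(u)=-\mu$, where $\varphi'(\mu)=u$. The function
$$\Phi(t):=\varphi_*(e^{\alpha(t-\epsilon)}),\qquad0\le t\le1/\alpha,$$
thus has derivative $-\alpha\mu\varphi'(\mu)$. As $t$ increases, $\mu$ decreases, so $\Phi$ is decreasing and concave.

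The function $\varphi_*$ is nonincreasing everywhere and strictly decreasing near $e^{\alpha(t-\epsilon)}$. Hence, for $0\le t\le1/\alpha$,
$$\varphi_*(e^{-\alpha R(w)})\le\Phi(t)\iff R(w)+t\le\epsilon,\tag{13}$$
and the same holds with strict inequalities.

**Step 3: The model.** A source is a pair $(\omega,o)$, where $o$ is either $0$ or an index $(j,l)$. Draw $o$ independently of $\omega$, with any positive probabilities $p_o$, and let $\mathcal G=\sigma(\omega)$. Each contribution below is divided by $p_o$ to define $W,M,g$.

- Source $(j,l)$ chooses $\theta\in[0,1]$ and a location $z$ with $c_{i(j,l)}(z)<\infty$. It emits mass $\rho\xi_{j,l}(1-\theta)$ at $z$, at unit cost $c_{i(j,l)}(z)$. It contributes $\theta$ to coordinate $j$ of $M$.
- Source $0$ chooses $J\ge0$, a mass and a location. It emits that mass at no cost and contributes $-J$ to every coordinate of $M$.

Let $g$ record the mass, $J$ and the cost. Take
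$$K=\{(1,a,t):0\le t\le1/\alpha,\ a\le\Phi(t)\},$$
which is convex by Step 2.

Given a feasible plan, average $\theta$ and $J$ over the action at each source. This gives a rule with weights $w$, and a decomposition of the output with weights $w$ and cost $t$. By (a) and (13), the output lies in $\mathcal B_\epsilon$.

Conversely, let $R^c(Q)<\epsilon$ and take a minimizing decomposition from Lemma 3.3. By (13) and (b), some rule has weights $w'\le w$ and price at most $\Phi(t)$. Send retained mass with mark $i$ according to $Q_i$, and let source $0$ emit the rest of $Q$. The resulting cost $t'$ is at most $t$, so $\Phi(t')\ge\Phi(t)$ and the plan is feasible.

Finally, $R^c$ is convex and vanishes at $P_n$. Every $Q\in\mathcal B_\epsilon$ is therefore a total variation limit of mixtures $(1-s)Q+sP_n\in\mathcal U$. Hence $h_{\mathcal U}=h_\epsilon$. ∎

## 5 Conclusions

OT-regularized Rényi neighborhoods of order at least two lie outside the conditional moment framework of [2]. No fixed number of conditional moments covers all orders with $o(n)$ global constraints. Each individual order is covered by finitely many, and the number needed grows exponentially with the order. These are statements about representation by convex transport programs; they do not imply computational hardness.

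We have not determined the base of the exponential. We also leave open whether type $(1,1)$, with unrestricted conditioning, suffices for orders slightly above one where (9) fails, for orders below one, or for variance penalties.

## Appendix A: Additional Proofs

### A.1 Neighborhoods That Need Few Constraints

**Theorem A.1.** The set $\mathcal U_*$ has type $(0,2)$. The following sets have type $(0,3)$:

1. $\mathcal B_\epsilon$, for $0<\alpha<1$.
2. $\{Q:D^c(Q\|P_n)\le\epsilon\}$, for the variance-penalized divergence
$$D(\eta\|P_n)=\sup_{\phi\in C(\mathcal Z)}\{E_\eta[\phi]-E_{P_n}[f^*(\phi)]-\lambda\operatorname{Var}_{P_n}[\phi]\}.$$
Here $\lambda>0$, and $f$ is continuous, convex and superlinear on $[0,\infty)$ with $f(1)=0$.

*Proof.* Use sources $0,\dots,n$, normalized as in Section 4. Source $i\ge1$ chooses $w_i$ and a location $z$, and emits mass $w_i/n$ there at unit cost $c_i(z)$. Source $0$ emits mass at no cost. One global constraint makes the total mass one. Write $t$ for the total cost.

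For $\mathcal U_*$, impose (10) in expectation. For item 1, record $t$ and $y=E\langle w^{1-\alpha}\rangle$, and impose the convex constraint $y\ge e^{\gamma(\epsilon-t)}$; here $\gamma<0$.

For item 2, $D$ is infinite unless $\eta$ is carried by the samples. In that case, conjugating a sum of finite convex functions on $\mathbb R^n$ gives
$$D(\eta\|P_n)=\min_{v\ge0,\ \langle v\rangle=1}\Big\langle f(v)+\frac{(w-v)^2}{4\lambda}\Big\rangle.$$
Remove source $0$ and let source $i$ also choose $v_i\ge0$. Require $E\langle v\rangle=1$, and bound the expectation of the displayed objective plus $t$ by $\epsilon$.

In each case, Jensen's inequality shows that replacing randomized weights by their means preserves the constraints. Every output therefore belongs to the stated set. Conversely, every member of the set is produced by deterministic weights and the transport kernels of a decomposition. For item 2 we use that the infimum in (1) is attained, by compactness and lower semicontinuity. ∎

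### A.2 The Poisson Estimate

**Lemma A.2.** In the notation of Section 4, $G(H\mu)\le G(\mu)$ whenever $y:=\alpha m\mu^\beta\in[1/16,1/4]$.

*Proof.* First consider any $\mu>0$ with $y\le2^{11}$. Put $t_0=\mu^\beta$, $a=1/(2\alpha)$ and $\vartheta=2^{-15}$. Then $t_0\le2^{-32\alpha}$, so $2t_0^a\le\vartheta$.

The first arrival of a process has density $e^{-t}$. Its later arrivals have total intensity $1-e^{-t}\le t^a$. Direct integration gives
$$m\int_{t_0}^\infty(t_0/t)^{1/\beta}dt=\beta y,\qquad m\int_{t_0}^\infty(t_0/t)^{1/\beta}t^a\,dt\le\vartheta\beta y.$$
If $\mu\Sigma_l\le1$, then each summand of $\mu\Sigma_l$ is at most one. The terms $l\ge2$ therefore contribute at most $\vartheta\beta y$ to $G(\mu)$.

Put $Y_j=\mu\xi_{j,1}$. The same integrals, together with $P(Y_1>1)=1-e^{-t_0}$, give
$$(1-\vartheta)\beta y\le mE[Y_11_{Y_1\le1}]\le\beta y,\qquad(1-\vartheta)y\le mE\min\{Y_1,1\}\le y.\tag{14}$$
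Let $S=\sum_{j\ge2}\min\{Y_j,1\}$, so that $y/2\le E[S]\le y$. Independence and $e^{-s}\le1-s/2$ on $[0,1]$ give $P(S\le1)\le e\,E[e^{-S}]\le e^{1-y/4}$. By symmetry in $j$,
$$G(\mu)\le mE[Y_11_{Y_1\le1}]\,P(S\le1)+\vartheta\beta y\le\beta y\,(e^{1-y/4}+\vartheta).\tag{15}$$

Now let $y\in[1/16,1/4]$. Markov's inequality gives $P(S\le1/2)\ge1/2$. Applying (14) at $2\mu$ gives $mE[Y_11_{Y_1\le1/2}]\ge\beta y/4$. When $S\le1/2$ and $Y_1\le1/2$, we have $\mu\Sigma_1\le1$. Hence $G(\mu)\ge\beta y/8$.

Replacing $\mu$ by $H\mu$ replaces $y$ by $2^{11}y\in[128,512]$. By (15),
$$G(H\mu)\le2^{11}\beta y\,(e^{-31}+2^{-15})<\beta y/8.\qquad∎$$
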